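# Cost-aware Cascading Bandits beyond the First Success

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the guarantees for cost-aware cascading bandits (Zhou, Gan, Yang and Shen, 2018) extend when the reward depends on the number of successes found in a step. The arms remain independent and the costs additive. Offline, unit cost ranking stays optimal for every concave reward, and we prove that every other reward makes the problem NP-hard. We then classify the rewards that require $m$ successes. For $m=2$, we give a fully polynomial approximation scheme and a polynomial-time learner with regret $\tilde O(K^2\sqrt T)$. For every fixed $m\ge3$, it is NP-hard to decide whether any policy is profitable, and NP-hard to approximate the optimal net reward within an inverse-polynomial additive error. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner has regret $\mathrm{poly}(K)\,T^{1-\delta}$ for any $\delta>0$, although regret $\tilde O(K^2\sqrt T)$ is statistically achievable.

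## 1 Introduction

In this paper, we study the limits of the cost-aware cascading bandits (CCB) model of Zhou et al. [1]. An agent faces $K$ arms with hidden Bernoulli states. In each step it pulls arms one at a time, pays for each pull, and may give up whenever it likes. It earns reward one if it finds an arm in state 1, which we call a *success*. Zhou et al. show that the optimal policy, UCR-T1, ranks the arms by success probability per unit cost and cuts the list at a threshold. Their learner, CC-UCB, applies this rule to optimistic estimates.

Both results rest on one success being enough. Close relatives of their two applications need several.

1) *Channel bonding.* A wideband transmission needs $m$ idle channels. Each probe costs energy, and the user may abandon the slot.

2) *Replicated trials.* A treatment is approved after $m$ positive trials. Each trial is costly, and the sponsor may end the program.

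We therefore keep the arms, costs and feedback of CCB, and let the reward be a function $f$ of the number of successes. We make three contributions.

1) We locate the boundary of the ranking rule. It is optimal whenever $f$ is concave. For every fixed non-concave $f$, the offline problem is NP-hard (Theorem 1), so no efficiently computable rule can replace it unless $\mathrm P=\mathrm{NP}$.

2) We separate two successes from three. With two, the optimum can be approximated to any relative accuracy. With three, obtaining any positive fraction of it is NP-hard (Theorem 2).

3) Our main result is a computational lower bound on regret. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the problem with $m$ required successes can be learned efficiently if and only if $m\le2$ (Theorems 3–5).

## 2 Related Literature

Cascading bandits were introduced in [2]. Costs were added in [1] and studied further in [3]. Tamakoshi and Ito [4] sharpened the gap dependence of CC-UCB and proved a worst-case bound of $\tilde O(K\sqrt T)$. All of these works stop at the first success.

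The offline CCB problem is a case of Pandora's box [5]. Olszewski and Weber [6] ask which more general objectives admit an index rule, whereas we rule out all polynomial-time rules. The concave half of Theorem 1 is a direct use of the amortization argument of [7, 8], and we include it only to complete the dichotomy.

The closest classical problem is testing an $m$-out-of-$K$ system. There the tester must find out whether at least $m$ arms are in state 1, and an optimal policy is computable in polynomial time for every $m$ [9, 10]. Our problem differs only in that the agent may give up, as the net reward objective of [1] allows. Known hardness results for search with independent arms use other features, such as selection without inspection [11], deadlines [12] or batch costs [13]. To our knowledge, the complexity of our problem was not known for any $m\ge2$.

Optimism turns offline algorithms for monotone stochastic problems into learners with $\sqrt T$ regret [14], and sharper bounds appear in [15, 16]. Theorem 3 follows this approach. Our lower bound shows that its offline computation cannot be avoided by any other learner.

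Our approximation scheme uses standard state trimming [17]. Our main reduction asks for a set of numbers with many prescribed subset sums, a source of hardness also studied in [18].

## 3 System Model and Problem Formulation

In step $t$, arm $i\in[K]$ has a state $X_{i,t}\sim\mathrm{Bernoulli}(\theta_i)$ and a cost $Y_{i,t}\in[0,1]$ with mean $c_i$. All these variables are independent. The agent pulls distinct arms adaptively, sees the state and cost of each, and stops when it chooses. If it pulls the set $\tilde I_t$ and finds $S_t$ successes, its net reward is
$$r_t=f(S_t)-\sum_{i\in\tilde I_t}Y_{i,t}.$$

The reward function $f:\{0,1,\dots\}\to[0,1]$ is known, rational-valued, nondecreasing and eventually constant, with $f(0)=0$. It is fixed and is not part of the input. Write $d_s=f(s)-f(s-1)$, so that $f$ is concave when $d_1\ge d_2\ge\cdots$. The *threshold rewards* are $f_m(s)=\mathbf 1\{s\ge m\}$. The model of [1] is $f_1$.

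Let $V^*$ be the largest expected net reward in one step when the parameters are known. The regret is
$$\mathrm{Reg}(T)=TV^*-\mathbb E\sum_{t\le T}r_t.$$

In the offline problem, the $\theta_i$ and $c_i$ are given as rationals, and arms with $\theta_i=0$ are discarded. The *price* of arm $i$ is $\lambda_i=c_i/\theta_i$. For a set $R$ of arms, $\theta(R)$ and $c(R)$ denote sums over $R$, and $R+i$ means $R\cup\{i\}$.

Some optimal policy is a deterministic decision tree on the states. If $f$ is constant from $m$ on, any such tree can be cut at the $m$th success without loss. It then has $O(K^m)$ nodes and can be evaluated exactly in polynomial time. Thus the decision problems below are in NP, and computing an optimal policy is at least as hard as computing $V^*$.

## 4 Optimal Offline Policy

Let $V(s,R)$ be the optimal additional net reward when $s$ successes have been found and the arms in $R$ remain. Until the next success, a policy follows a list $I$ of arms from $R$, possibly empty. Hence
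$$V(s,R)=\max_I\sum_{k=1}^{|I|}\Big(\prod_{l<k}(1-\theta_{I(l)})\Big)\theta_{I(k)}\Big[d_{s+1}-\lambda_{I(k)}+V(s+1,R_k)\Big],\tag{1}$$
where $R_k=R\setminus\{I(1),\dots,I(k)\}$. We call the expression in square brackets the *bracket* of $I(k)$. Every bracket is at most 1. We also have
$$0\le V(s,R\cup R')-V(s,R)\le\theta(R').\tag{2}$$
Indeed, the extra arms can be simulated by free private coins, which lowers the reward only if one of the coins succeeds.

For $f_1$, the last term of each bracket vanishes and (1) is the objective of [1]. In general, an arm pulled now is lost to the later search. The following theorem says when this conflict can be resolved efficiently.

**Theorem 1.**

(a) *If $f$ is concave, the following policy is optimal. Take the arms in increasing order of price. Having found $s$ successes, pull the next arm $i$ if $\lambda_i<d_{s+1}$, and otherwise stop.*

(b) *If $f$ is not concave, it is NP-complete to decide whether $V^*\ge\tau$ for a given rational $\tau$.*

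Part (a) reduces to UCR-T1 when $f=f_1$. Part (b) covers every $f_m$ with $m\ge2$, but these rewards differ sharply in their approximability.

**Theorem 2.**

(a) *For $f_2$ and $0<\delta<1$, a policy of value at least $(1-\delta)V^*$ can be found in time polynomial in the input length and $1/\delta$.*

(b) *For every $m\ge3$, it is NP-complete to decide whether $V^*>0$ under $f_m$.*

The proofs are in Appendices A and B. They reduce from Partition and create exponentially small gaps, which a learner could ignore. The regret lower bound in Section 6 needs a stronger construction.

## 5 Online Policy

We first show that no reward function poses a statistical obstacle.

### 5.1 Algorithm and Upper Bound

Let $N_{i,t}$ be the number of pulls of arm $i$ before step $t$, and let $\hat\theta_{i,t}$ and $\hat c_{i,t}$ be its sample means. Put $u_{i,t}=\sqrt{\log(2KT)/N_{i,t}}$.

**Algorithm 1.** Pull every arm in step 1. In each step $t=2,\dots,T$:

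1. Let $U_{i,t}$ be $\min(\hat\theta_{i,t}+u_{i,t},1)$, rounded up to a multiple of $1/T$.
2. Let $L_{i,t}$ be $\max(\hat c_{i,t}-u_{i,t},0)$, rounded down to a multiple of $1/T$.
3. Run a policy that is within $1/T$ of optimal for success probabilities $U_{i,t}$ and costs $L_{i,t}$.

**Theorem 3.** *For every $f$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le6K(K+2)\sqrt{T\log(2KT)}+K+4.$$
*It can be run in time polynomial in $K$ and $T$ if $f$ is concave or $f=f_2$.*

**Remark.** We have not optimized the dependence on $K$. For other rewards, line 3 can be carried out in exponential time by dynamic programming over sets of arms.

### 5.2 Analysis of the Upper Bound

The running time follows from Theorems 1(a) and 2(a), since $V^*\le1$.

Call step $t$ *good* if all sample means are within $u_{i,t}$ of the truth. By Hoeffding's inequality and a union bound over arms and sample sizes, all steps $t\ge2$ are good except with probability $1/(KT)$. The regret of a step is at most $K+1$. So step 1 and the steps that are not good contribute at most $K+3$.

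In a good step, $U_{i,t}-\theta_i$ and $c_i-L_{i,t}$ lie in $[0,3u_{i,t}]$. Since $f(s)+V(s,R)$ is nondecreasing in $s$, backward induction shows that raising success probabilities and lowering costs cannot lower the optimum. The chosen policy therefore has optimistic value at least $V^*-1/T$.

At each node of this policy, its optimistic value-to-go lies in $[-K,1]$. Replacing $(U_{i,t},L_{i,t})$ by $(\theta_i,c_i)$ in a single pull changes the one-step expectation of that value by at most $3(K+2)u_{i,t}$. Telescoping along the true trajectory bounds the conditional regret of the step by
$$\frac1T+3(K+2)\,\mathbb E\Big[\sum_{i\in\tilde I_t}u_{i,t}\,\Big|\,\text{past}\Big].$$
Summing over steps and using $\sum_{n\le T}n^{-1/2}\le2\sqrt T$ for each arm proves Theorem 3. ∎

## 6 Lower Bound

We begin by defining the learners to which the lower bound applies.

**Definition 1.** A possibly randomized learner is *efficient* for $f$ if, given $K$ and $T$, it runs in time polynomial in $K$ and $T$, and it has $\mathrm{Reg}(T)\le\mathrm{poly}(K)\,T^{1-\delta}$ on every instance, for some fixed $\delta>0$.

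We reduce from Vertex Cover [19], using the reward $f_3$. Most arms are *small*: they rarely succeed, and they carry integer weights. A good policy pulls small arms until the unpulled weight is exactly $W_0$, and then gives up. If a success arrives earlier, it tries an almost sure arm. Should that arm fail, it continues until the unpulled weight is exactly $W_1$.

The first target makes the policy commit to a set of vertices. The time of the first success selects an edge. The second target can be met at the lowest cost only if that edge is covered.

### 6.1 The Weights

Take a simple graph with vertices $1,\dots,n$ and edges $E_0,\dots,E_M$, where $M\ge1$, and a cover size $1\le\kappa\le n$. Put $Q=4n^4$. The set $\mathcal S$ of small arms is as follows.

| Type | Arms | Weight $a_i$ |
|---|---|---|
| vertex | one for each $v\in[n]$ | $Q+v$ |
| clock | $M$ copies | $Q^2$ |
| link | one for each $(j,v)$ with $v\in E_j$ | $Q^3-jQ^2-v$ |
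| filler | one for each $h\in\{0,\dots,n^2\}$ | $Q^4-h$ |

For $B\subseteq\mathcal S$, let $a(B)$ be its weight and $\mathrm{cl}(B)$ its number of clocks. Put $A=a(\mathcal S)$, $\beta=1/(4M)$, and
$$W_0=Q^4+a(\text{all links})+\kappa Q,\qquad W_1=Q^3+Q.$$

For a list $I$ of small arms, let $R_k$ be the set of small arms left after its first $k$ entries, and put $R_I=R_{|I|}$. Call $I$ *exact* if $a(R_I)=W_0$. Define
$$\psi(R)=\min_{B\subseteq R}\Big[\tfrac12(a(B)-W_1)^2-\beta\,\mathrm{cl}(B)\Big],\qquad \mathrm{sc}(I)=\sum_ka_{I(k)}\psi(R_k),$$
$$\Lambda=M(A-W_0-MQ^2)+Q^2M(M-1)/2.$$

**Lemma 1.** *Exact lists exist, and no set of weight $W_0$ contains a clock. If the graph has a vertex cover of size $\kappa$, some exact list has $\mathrm{sc}(I)=-\beta\Lambda$. Otherwise every exact list has $\mathrm{sc}(I)\ge-\beta\Lambda+\beta$.*

**Proof.** Expand $a(B)-W_0$ or $a(B)-W_1$ in powers of $Q$ using the table. Every coefficient is an integer of absolute value less than $Q$. The difference therefore vanishes only if every coefficient does. Reading the coefficients from the top gives two facts.

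- $a(B)=W_0$ if and only if $B$ consists of all links, $\kappa$ vertices, and the one filler whose index is the sum of those vertices.
- $a(B)=W_1$ if and only if $B$ consists of one link $(j,v)$, exactly $j$ clocks, and the vertex $v$.

The first fact proves the first sentence of the lemma.

Let $I$ be exact. It contains all the clocks, and they contribute $Q^2M(M-1)/2$ to $\sum_ka_{I(k)}\mathrm{cl}(R_k)$. Its other arms have total weight $A-W_0-MQ^2$. So this sum equals $\Lambda$ if the clocks come last, and is at most $\Lambda-1$ otherwise.

Suppose $R_k$ has $j$ clocks. It contains all links. By the second fact, $\psi(R_k)=-\beta j$ if $R_k$ contains an endpoint of $E_j$. Otherwise every $B\subseteq R_k$ omits one of these clocks or misses the target, so $\psi(R_k)\ge-\beta j+\beta$.

If a cover exists, leave it in $R_I$ and put the clocks last. The score is then $-\beta\Lambda$.

Conversely, a score below $-\beta\Lambda+\beta$ forces the clocks to come last. Since $I$ also contains a filler, for every $j\in\{0,\dots,M\}$ some $R_k$ with $k\ge1$ consists of $R_I$ and $j$ clocks. Each of these sets must contain an endpoint of $E_j$. The $\kappa$ vertices of $R_I$ therefore form a cover. ∎

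### 6.2 The Instance

Let $p_0$ be a sufficiently small absolute rational constant, and put
$$p=\frac{p_0}{MA^3},\qquad\varepsilon=p^2,\qquad\eta=\frac\varepsilon A,\qquad y_0=\eta W_0,\qquad y_1=\eta W_1.$$
In this section, $O(\cdot)$ hides absolute constants that do not depend on $p_0$. All costs are deterministic.

- The *sure arm* $z$ has $\theta_z=1$ and $c_z=1-2\varepsilon$.
- The *bridge* $b$ has $\theta_b=1-p$ and $c_b=y_0-y_1\in[\eta,\varepsilon]$.
- The small arm $i$ has odds $o_i=\theta_i/(1-\theta_i)=\eta a_i$. These odds sum to $\varepsilon$.

With $\mu=2\varepsilon+y_1$ and $\rho=1-p+2p\varepsilon-c_b$, the cost of small arm $i$ is
$$c_i=\frac{\mu o_i-\frac12(\rho+y_0)o_i^2+\frac13o_i^3}{1+y_0}+\beta\eta^2\,\mathbf 1\{i\text{ is a clock}\}.\tag{3}$$
Every small arm has price in $[\varepsilon,4\varepsilon]$, so $c(\mathcal S)\le4\varepsilon^2$. The bridge also has price at most $4\varepsilon$.

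Define an auxiliary reward $F$ by
$$F(0)=F(1)=0,\qquad F(2)=2\varepsilon,\qquad F(s)=1+4\varepsilon(s-3)\quad(s\ge3).$$
For $R\subseteq\mathcal S+b$, let $N(R)$ be the number of its arms in state 1, and put
$$\ell(s,R)=\mathbb EF(s+N(R))-F(s)-c(R).$$
This is the gain from pulling all the remaining arms instead of stopping. For $B\subseteq\mathcal S$, define
$$\Pi(B)=\prod_{i\in B}(1+o_i),\qquad\Psi_0(B)=\Pi(B)\,\ell(0,B+b),\qquad\Psi_1(B)=\Pi(B)\,\ell(1,B).$$
Finally, put $H=\ell(0,\mathcal S+b)$ and $q=1/\Pi(\mathcal S)\in[1-\varepsilon,1]$.

**Lemma 2.** *Under $f_3$, we have $V^*=H-q\min_I\mathcal L(I)+O(\varepsilon^4)$, where $I$ ranges over lists of small arms and*
$$\mathcal L(I)=\Psi_0(R_I)+p\sum_ko_{I(k)}\min_{B\subseteq R_k}\Psi_1(B).$$

**Proof.** Pulling $z$ reveals nothing, so the decision to pull it can be postponed to the end. It then pays off exactly when two successes have been found. We may thus delete $z$ and use the reward $(0,0,2\varepsilon,1,1,\dots)$.

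Replacing this reward by $F$ changes the value of any policy by at most
$$4\varepsilon\,\mathbb E(N(\mathcal S)-2)_+\le4\varepsilon\,\mathbb E\tbinom{N(\mathcal S)}3\le4\varepsilon^4.$$
It remains to show that the optimum under $F$ is exactly $H-q\min_I\mathcal L(I)$.

Suppose a policy stops with $S$ successes and unpulled set $R$. Extending it to pull all of $R$ gives expected net reward $H$. Its value is therefore
$$H-\mathbb E\,\ell(S,R).\tag{4}$$

Consider an optimal decision tree. Every leaf has positive probability. Every leaf also has $\ell\le0$, since otherwise we could improve the tree by pulling everything there. We examine three kinds of leaves.

i) $S\ge2$. Each further success adds at least $4\varepsilon$ to $F$, and no price exceeds $4\varepsilon$. So $\ell\ge0$, and hence $\ell=0$.

ii) $S=1$. The bridge must have been pulled, because $\ell(1,B+b)\ge2\varepsilon(1-p)-\varepsilon-4\varepsilon^2>0$.

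iii) $S=0$. There is one such leaf. Let $I$ be the list leading to it. If $I$ contained $b$, then by i) and ii) every leaf would have $\ell\ge-4\varepsilon^2$. But $H\le-c_b+O(\varepsilon^2)<-4\varepsilon^2$, since $c_b\ge\eta$ and $\varepsilon^2/\eta=\varepsilon A\le p_0^2$. The value (4) would then be negative, which is worse than pulling nothing. So $I$ contains only small arms.

The leaf with $S=0$ has probability $q\Pi(R_I)$. There is one leaf with $S=1$ for each position $k$ of the first success. If that leaf leaves the set $B_k\subseteq R_k$, its probability is $q\,p\,o_{I(k)}\Pi(B_k)$. Thus
$$\mathbb E\ell=q\Big[\Psi_0(R_I)+p\sum_ko_{I(k)}\Psi_1(B_k)\Big].$$
Conversely, every choice of $I$ and of the sets $B_k$ is realized, with this value of $\mathbb E\ell$, by a policy that pulls everything after a second success. ∎

**Lemma 3.** *Let $C_0=-c_b-(y_0+2p\varepsilon)y_0+\frac12\rho y_0^2+\frac16y_0^3$. For every $B\subseteq\mathcal S$,*
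$$\Psi_1(B)=-\tfrac12y_1^2+\eta^2\Big[\tfrac12(a(B)-W_1)^2-\beta\,\mathrm{cl}(B)\Big]+O(p\varepsilon^2),\tag{5}$$
$$\Psi_0(B)=C_0+\eta^2\Big[\tfrac12(a(B)-W_0)^2-\beta\,\mathrm{cl}(B)\Big]+O(p\varepsilon^2).\tag{6}$$
*If $a(B)=W_0$, then $\Psi_0(B)=C_0+O(\varepsilon^4)$.*

**Proof.** Let $e_j$ be the elementary symmetric polynomials of the odds in $B$, and let $\sigma_j=\sum_{i\in B}o_i^j$. Put $y=e_1=\eta a(B)$. Then $e_j\le\varepsilon^j/j!$, $\Pi(B)=\sum_je_j$, and $\mathbb P(N(B)=j)=e_j/\Pi(B)$. Newton's identities give
$$e_2=\tfrac12(y^2-\sigma_2),\qquad e_3=\tfrac16y^3-\tfrac12y\sigma_2+\tfrac13\sigma_3.$$
Since $\rho=1+O(p)$, equation (3) gives
$$c(B)=\mu y-\tfrac12\sigma_2+\beta\eta^2\mathrm{cl}(B)+O(p\varepsilon^2).\tag{7}$$

For $\Psi_1$, we have
$$\Psi_1(B)=\sum_jF(j+1)e_j-\Pi(B)c(B)=2\varepsilon y+e_2-c(B)+O(\varepsilon^3).$$
Substituting (7) cancels $\sigma_2$ and proves (5).

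For $\Psi_0$, we have
$$\begin{aligned}\Psi_0(B)&=\sum_j\big[(1-p)F(j+1)+pF(j)\big]e_j-\Pi(B)\big(c_b+c(B)\big)\\&=-c_b+\big(2\varepsilon(1-p)-c_b\big)y+\rho e_2+e_3-(1+y)c(B)+O(\varepsilon^4).\end{aligned}\tag{8}$$
By (7), this equals $-c_b-y_0y+\frac12y^2-\beta\eta^2\mathrm{cl}(B)+O(p\varepsilon^2)$. Since $C_0=-c_b-\frac12y_0^2+O(p\varepsilon^2)$, we obtain (6).

If $a(B)=W_0$, then $y=y_0$, and $B$ has no clock by Lemma 1. Equation (3) now gives exactly
$$(1+y)c(B)=\mu y_0-\tfrac12(\rho+y_0)\sigma_2+\tfrac13\sigma_3.$$
Both $\sigma_2$ and $\sigma_3$ cancel in (8), leaving $C_0+O(\varepsilon^4)$. ∎

### 6.3 Hardness and Regret

**Theorem 4.** *For every $m\ge3$ there is a constant $C$ such that, under $f_m$, it is NP-hard to distinguish $V^*\ge\tau+K^{-C}$ from $V^*\le\tau-K^{-C}$ for a given rational $\tau$. This holds with deterministic costs that are all at least $K^{-C}$.*

**Proof.** First let $m=3$. By (5), the second term of $\mathcal L(I)$ is always $O(p\varepsilon^3)$. An exact list therefore has $\mathcal L(I)=C_0+O(p\varepsilon^3)$. By (6), any other list has
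$$\mathcal L(I)\ge C_0+\eta^2/4-O(p\varepsilon^2).$$
Since $p\varepsilon^2\le p_0\eta^2$, the minimum is attained by an exact list.

For an exact list, $\sum_ko_{I(k)}=\varepsilon-y_0$. Using Lemma 3 and $p^2\varepsilon^3=\varepsilon^4$, we get
$$\mathcal L(I)=C_1+p\eta^3\,\mathrm{sc}(I)+O(\varepsilon^4),\qquad C_1=C_0-\tfrac12p(\varepsilon-y_0)y_1^2.$$

Put $\zeta=q\beta p\eta^3$ and $\tau=H-qC_1+\zeta(\Lambda-\frac12)$. Since $\varepsilon^4=4p_0\beta p\eta^3$, the errors here and in Lemma 2 total at most $\zeta/4$ when $p_0$ is small enough. Lemmas 1 and 2 then give
$$V^*\ge\tau+\zeta/4\ \text{ if a cover of size $\kappa$ exists},\qquad V^*\le\tau-\zeta/4\ \text{ otherwise}.$$

The instance and $\tau$ are computable in polynomial time, with $H$ obtained by convolution. Moreover, $n\le K=O(n^2)$ and $A\le KQ^4$. So $\zeta$ and all costs are at least inverse-polynomial in $K$.

For $m>3$, add $m-3$ arms with $\theta=1$. If they were free, it would be optimal to pull them first, and $V^*$ would be unchanged. Giving each the cost $\zeta/(8m)$ changes $V^*$ by at most $\zeta/8$. ∎

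**Theorem 5.** *For every $m\ge3$, there is no efficient learner for $f_m$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Suppose there is one. Take an instance from Theorem 4 and put $\gamma=K^{-C}$. Choose $T$ polynomial in $K$ so that the regret guarantee is at most $\gamma T/20$ and $(K+1)/\sqrt T\le\gamma/20$. Simulate the learner for $T$ steps. The states can be sampled from fair bits with negligible total error.

Let $\bar r$ be the average net reward, and let $\bar v=T^{-1}\sum_t\mathbb E[r_t\mid\text{past}]$. The variable $V^*-\bar v$ is nonnegative and has mean at most $\gamma/20$. By Markov's inequality, it is below $\gamma/2$ with probability at least $0.9$.

The difference $\bar r-\bar v$ is an average of martingale differences bounded by $K+1$. By Chebyshev's inequality, its absolute value is below $\gamma/2$ with probability at least $0.99$.

Thus $|\bar r-V^*|<\gamma$ with probability at least $0.89$. Comparing $\bar r$ with $\tau$ decides Vertex Cover in randomized polynomial time. ∎

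Theorem 3 supplies efficient learners for $f_1$ and $f_2$. Three is therefore the smallest number of successes for which Theorem 5 can hold.

**Remark.** The proof applies even to learners that are told all the parameters. It concerns worst-case regret with polynomial dependence on $K$, as CC-UCB has for $f_1$ [4]. It does not exclude an asymptotic $O(\log T)$ bound with a superpolynomial additive term.

## 7 Conclusions

In this paper, we examined CCB with rewards that count successes. Under standard complexity assumptions, exact polynomial-time planning extends from one success to the concave rewards and no further. Among threshold rewards, efficient learning extends to two successes and no further. It remains open to classify the efficiently learnable rewards among the other non-concave functions.

## Appendix A: Proof of Theorem 1

Symbols introduced in the appendices are independent of those in Section 6.

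**(a)** The decision to pull an arm is independent of its state. The value of any policy is therefore
$$\mathbb E\Big[f(S)-\sum_{i\in\tilde I}\lambda_iX_i\Big].$$
Let $\lambda_{(1)}\le\lambda_{(2)}\le\cdots$ be the prices of all the arms in state 1. The expression inside the expectation is at most $\sum_j(d_j-\lambda_{(j)})_+$.

Since $d_j$ is nonincreasing, the stated policy reaches the $j$th of these arms exactly when $\lambda_{(j)}<d_j$. It attains the bound for every realization.

**(b)** We reduce from Partition [19]. Given positive integers with sum $N$, divide them by $N$ to get weights $w_i$. The question is whether some subset has weight $1/2$.

Choose $s$ with $d_{s+1}<d_{s+2}$, and put
$$g=\tfrac14(d_{s+2}-d_{s+1}),\quad\lambda^\circ=d_{s+1}+g,\quad g'=\tfrac12(d_{s+3}-\lambda^\circ-g)_+,\quad\Gamma=2g+g'.$$

The *core* consists of a reserve arm $b$ and one small arm for each weight:
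$$\theta_b=\tfrac12,\quad\lambda_b=\lambda^\circ+g,\qquad\theta_i=\varepsilon w_i,\quad\lambda_i=\lambda^\circ+\tfrac12\Gamma\varepsilon(1-w_i).$$
Here $\varepsilon=\varepsilon_0/N^2$. The small rational $\varepsilon_0$ and the constants in $O(\cdot)$ depend only on $f$.

*After $s+2$ successes.* Let $R$ be a set of small arms, and put $h=(d_{s+3}-\lambda^\circ)_+$. By (1) and (2),
$$V(s+2,R)=h\,\theta(R)+O(\varepsilon^2),\qquad V(s+2,R+b)=g'+O(\varepsilon).$$

*After $s+1$ successes.* Apply (1) to $R+b$. A list without $b$ is worth at most $\varepsilon$. Suppose a list has small arms of total success probability $y$ before $b$, and $y'$ after $b$. It is worth
$$(3g+g')y+\Big[g-gy+\tfrac12h(\theta(R)-y)\Big]+\tfrac32gy'+O(\varepsilon^2).$$
We have $y'\le\theta(R)-y$ and $\frac12h+\frac32g\le\Gamma$. So the leading terms are maximized by putting all of $R$ before $b$, and
$$V(s+1,R+b)=g+\Gamma\theta(R)+O(\varepsilon^2).$$

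*After $s$ successes.* The bracket of $b$ is at most $-2g+\varepsilon$. Any list containing $b$ is therefore worth at most $-g+O(\varepsilon)<0$.

For a list of small arms, let $x_k$ be the weight of its first $k$ entries. The $k$th bracket equals
$$\tfrac12\Gamma\varepsilon(1-x_k-x_{k-1})+O(\varepsilon^2),$$
and its multiplier in (1) is $\varepsilon(x_k-x_{k-1})(1+O(\varepsilon))$. The sum telescopes, giving
$$V(s,\text{core})=\tfrac12\Gamma\varepsilon^2\max_xx(1-x)+O(\varepsilon^3),$$
where $x$ ranges over subset weights. The maximum is $1/4$ if a partition exists, and at most $(1-N^{-2})/4$ otherwise. Put
$$\tau_0=\frac{\Gamma\varepsilon^2}8\Big(1-\frac1{2N^2}\Big),\qquad\gamma=\frac{\Gamma\varepsilon^2}{32N^2}.$$
For small $\varepsilon_0$,
$$V(s,\text{core})\ge\tau_0+\gamma\ \text{ if a partition exists},\qquad V(s,\text{core})\le\tau_0-\gamma\ \text{ otherwise}.\tag{9}$$

Finally, add $s$ arms with $\theta=1$ and positive costs totaling at most $\gamma/2$. Then $V^*$ is within $\gamma/2$ of $f(s)+V(s,\text{core})$. Taking $\tau=f(s)+\tau_0$ completes the reduction. ∎

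## Appendix B: Proof of Theorem 2

**(a)** After one success, UCR-T1 is optimal. For a set $R$, let $Z_R$ be the minimum of 1 and the prices of its arms in state 1. By the proof of Theorem 1(a),
$$G(R):=V(1,R)=1-\mathbb EZ_R=\int_0^1\Big[1-\prod_{i\in R,\ \lambda_i\le x}(1-\theta_i)\Big]dx.\tag{10}$$

*The initial list can be sorted.* Suppose $i$ immediately precedes $j$ in the list of (1), and let $R$ be the set left after both. We have $G(R+j)=G(R)+\theta_j\mathbb E(Z_R-\lambda_j)_+$. Apart from a common nonnegative factor, the two arms therefore contribute an expression symmetric in $i,j$, plus
$$\theta_i\theta_j\,\mathbb E\max(Z_R,\lambda_j).$$
So sorting the list by increasing price cannot hurt.

Next, repeatedly delete the last arm with a nonpositive bracket. The later brackets are positive, and neither they nor their multipliers decrease. We obtain a sorted optimal list whose brackets are all positive. Arms of price at least 1 do not appear in it and do not affect $G$, so we discard them. Number the rest so that $\lambda_1\le\dots\le\lambda_K<\lambda_{K+1}:=1$.

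*The value of a subset.* It remains to choose the set $A$ of listed arms. Put $\alpha_k=G([K]\setminus\{k\})-\lambda_k$, and allow $k\in A$ only if $\alpha_k>0$. The optimal list above meets this condition. Define
$$P_k=\prod_{i<k,\ i\in A}(1-\theta_i),\qquad D_k=\prod_{i<k,\ i\notin A}(1-\theta_i)-\prod_{i<k}(1-\theta_i),$$
$$J_k=\sum_{j=2}^k(\lambda_j-\lambda_{j-1})D_j,\qquad h_k=\int_{\lambda_k}^1\prod_{i>k,\ \lambda_i\le x}(1-\theta_i)\,dx.$$
Splitting (10) at $\lambda_k$ shows that the bracket of $k\in A$ is $\alpha_k-J_k-h_kD_k$. The value of $A$ is thus $\Phi^+-\Phi^-$, where
$$\Phi^+=\sum_{k\in A}P_k\theta_k\alpha_k,\qquad\Phi^-=\sum_{k\in A}P_k\theta_k(J_k+h_kD_k).$$
The singleton $\{k\}$ has value $\theta_k\alpha_k\le V^*$. For the optimal set, it follows that $0\le\Phi^-\le\Phi^+\le KV^*$.

*Trimming.* Process the arms in order, recording $P_k,D_k,J_k$ and the partial sums of $\Phi^\pm$. The updates are
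$$(P_{k+1},D_{k+1})=\begin{cases}\big((1-\theta_k)P_k,\ D_k+\theta_k\prod_{i<k}(1-\theta_i)\big),&k\in A,\\ \big(P_k,\ (1-\theta_k)D_k\big),&k\notin A,\end{cases}$$
and $J_{k+1}=J_k+(\lambda_{k+1}-\lambda_k)D_{k+1}$.

Put $\xi=\delta/(5K^2)$. After each arm, keep one partial solution in each cell of a five-dimensional geometric grid of ratio $1+\xi$, treating zero as a separate cell in each coordinate. All coordinates are rationals of polynomial length, so there are polynomially many cells.

The first three coordinates have affine updates with nonnegative coefficients. The increments of the last two have degree at most two in these, again with nonnegative coefficients. By induction, after $k$ arms some retained solution matches the optimal one within a factor $e^{k\xi}$ in the first three coordinates and $e^{2k\xi}$ in the last two. The best retained solution therefore has value at least
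$$V^*-(e^{2K\xi}-e^{-2K\xi})KV^*\ge(1-\delta)V^*.$$

**(b)** Take the core of Appendix A for $f_2$, so that $s=0$, and let $V_2$ be its optimal value. All core prices are at least $1/4$, and $V_2<1/8$ for small $\varepsilon_0$. Add a *gate* arm with success probability $1/8$ and price $\tau_0$, and use the reward $f_3$.

After one success, the remaining problem has reward $f_2$. By (2), the bracket of any core arm in the initial list is at most $V_2+\frac18-\frac14<0$. The bracket of the gate is at most $V_2-\tau_0$, with equality when the gate comes first. Hence
$$V^*=\tfrac18(V_2-\tau_0)_+.$$
By (9), this is at least $\gamma/8$ if a partition exists, and zero otherwise.

For $m>3$, add $m-3$ arms with $\theta=1$ and positive costs totaling at most $\gamma/16$. The optimum remains positive in the first case and zero in the second. ∎
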